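# Limits of Space Efficient Comparison-Based Computation of Extreme Quantiles in One Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

Manku, Rajagopalan and Lindsay [MRL99] proposed to estimate an extreme $\phi$-quantile by keeping the smallest few elements of a random sample. They stated that $O((\phi/\epsilon)\log\delta^{-1})$ elements suffice for rank error $\epsilon N$ and failure probability $\delta$. We determine how far their method can be improved by single pass comparison-based algorithms that know the input length $N$.

First, far out in the tail it cannot be improved at all. Fix the memory and the interval of acceptable ranks, and let $N$ grow. The best worst-case success probability converges to exactly that of the sampling estimator with tuned parameters.

Second, we find how deep in the tail this happens, up to constant factors in the memory. For $\epsilon\le\phi/2$, $\phi\le 1/4$, $\phi^4\le\delta\le1/16$ and large $N$, the number of stored elements that is necessary and sufficient is

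$$\Theta\left(\min\left\{\frac{\phi^2}{\epsilon^2}\log\frac1\delta,\ \ \frac\phi\epsilon\sqrt{\log\frac1\phi\,\log\frac1\delta}\right\}\right).$$

In particular, no comparison-based algorithm attains the linear bound of [MRL99] for all parameters.

## 1 Introduction

This article studies the memory needed to find one prescribed quantile near the bottom of a sequence of $N$ distinct elements. The smallest element has rank 1. An element is an $\epsilon$-approximate $\phi$-quantile if its rank lies between $a=\lceil(\phi-\epsilon)N\rceil$ and $b=\lceil(\phi+\epsilon)N\rceil$. We must output such an element with probability at least $1-\delta$. Logarithms are to base 2, and we write

$$k=\phi N,\qquad \eta=\epsilon/\phi,\qquad \ell=\log\phi^{-1},\qquad D=\log\delta^{-1}.$$

Thus $k$ is the target rank and $\eta$ is the relative error.

### 1.1 Motivation

A monitor for a latency percentile, or a query for an outlier threshold, needs a single tail quantile that is named in advance. For constant $\delta$, the median can be found to relative error $\eta$ by storing $O(1/\eta)$ elements [KLL16]. One might expect the same for an extreme quantile, since only the smallest $2k$ or so elements matter.

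However, an algorithm cannot tell in advance which elements these will be. A long input has room for many candidates that occupy memory and are later displaced. We measure what this costs.

### 1.2 The Model

An *$m$-cell algorithm* holds at most $m\ge1$ input elements between arrivals. When an element arrives, the algorithm learns where it falls among the held elements, and then decides which elements to keep. At the end it outputs a held element or gives up. This is the comparison-based model.

The algorithm knows $N$ and all parameters, may toss coins, and may remember every comparison free of charge. The input is fixed before the coins are tossed. Our upper bounds do not exploit the free memory: they use $O(m)$ words in all.

### 1.3 Our Contributions

Our first result is exact (Theorem 1). For fixed $m$, $a$ and $b$, the best success probability of an $m$-cell algorithm decreases, as $N\to\infty$, to that of the best sampling estimator with at most $m$ cells. So for long enough inputs, no algorithm saves even one cell over sampling. A deterministic algorithm then needs $a$ cells, whatever fixed value $b$ has.

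Our second result is quantitative (Theorem 2). For $k\ge1$, $\eta\le1/2$, $\phi\le1/4$ and $\phi^4\le\delta\le1/16$, the optimal number of cells is

$$\Theta\left(\min\left\{k,\ D/\eta^2,\ \sqrt{\ell D}/\eta\right\}\right).$$

For constant $\delta$ and large $k$, the cost thus climbs from $1/\eta$ to $1/\eta^2$ as the square root of $\log\phi^{-1}$. To our knowledge, these are the first lower bounds showing that a single extreme quantile is harder than the median at the same relative error when $N$ is known.

### 1.4 Related Work and Connections

Adversaries that continue the input inside a gap of the summary appear in [HT10, CV20]. They watch a deterministic algorithm, whereas ours cannot see the coins. The placement of pivots in Section 3.2 resembles the adaptive attack on sampling in [BY20].

The use of Ramsey's theorem to make an algorithm uniform goes back at least to Yao [Yao81]. Section 3.3 adapts the moment proof of de Finetti's theorem [Fel71]. Lemma 4 is a relative of known extremal results for sums of exponential and gamma variables [AS87, BDHP87].

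The algorithm in Section 6 is assembled from known parts: the relative compactor of [CKL+23] and the shrinking buffers of [KLL16]. A sampler followed by such compactors also appears in [GSWY25]. Our part there is the choice of parameters that meets the lower bound.

## 2 Antecedents

### 2.1 Single Pass Algorithms

For additive error, deterministic comparison-based summaries need $\Theta(\epsilon^{-1}\log(\epsilon N))$ elements [GK01, CV20]. For a single query, randomized ones use $O(\epsilon^{-1}\log\log\delta^{-1})$ elements, which is tight for very small $\delta$ [KLL16]. Padding transfers these lower bounds to our problem with $\eta$ in place of $\epsilon$, but gives no growth with $\ell$.

Relative error sketches answer queries at every rank. ReqSketch [CKL+23] stores $O(\eta^{-1}\log^{1.5}(\eta N)\sqrt D)$ elements. Later sketches [GSWY25, DV26] store $\eta^{-1}\log(\eta N)$ elements, up to factors polynomial in $\log\eta^{-1}$, $\log\log N$ and $\log D$. Even when run on a sample, these have space bounds at least linear in $\ell$. The corresponding $\Omega(\eta^{-1}\log(\eta N))$ lower bound [CKMS05] counts distinct answers, so it does not apply to one target.

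Randomly ordered inputs are much easier: $O(\log k)$ words give expected rank error $O(\sqrt k)$ [QZ25].

### 2.2 The Sampling Estimator

We use the estimator of [MRL99, Section 7] in the following form. SAMPLE$(j,p)$ selects each element independently with probability $p$, holds the $j$ smallest selected elements, and outputs the $j$th smallest. Let $T_{j,p}$ be the number of $p$-biased coin tosses needed to see $j$ heads. On every input of length at least $b$, the best such estimator with $m$ cells succeeds with probability

$$V(m,a,b)=\max_{1\le j\le m}\ \max_{0<p\le1}\ \Pr[a\le T_{j,p}\le b].$$

Chernoff bounds show that $O(D/\eta^2)$ cells suffice. The smaller figure $(1+D)/\eta$ is given in [MRL99], and is quoted in the arXiv version of [CKL+23]. Its derivation treats the Kullback–Leibler divergence between $\phi$ and $\phi\pm\epsilon$ as being of order $\epsilon$. For $\epsilon\le\phi/2$ and small $\phi$, the true order is $\epsilon^2/\phi$. This leaves open whether some other algorithm achieves the stated bound.

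**Problem 1** *Can an algorithm whose memory does not grow with $N/k$ beat the sampling estimator?*

**Problem 2** *How does the least possible memory depend on $\phi$?*

## 3 Very Extreme Values

In this section $m$ and $1\le a\le b$ are arbitrary fixed integers. For $N\ge b$, let $V_N(m,a,b)$ be the largest probability of outputting a rank in $[a,b]$ that an $m$-cell algorithm can guarantee on all inputs of length $N$.

We describe inputs with a *cursor*, which is a gap in the sorted list of the elements generated so far.

### 3.1 Removing Knowledge of $N$

An algorithm for length $N$ also serves for every length $n\in[b,N]$. After $n$ elements, simulate $N-n$ further elements larger than all real ones. A correct answer is then a real element that was held at time $n$. Hence $V_N$ is nonincreasing in $N$. Let $\gamma$ be its limit.

An *anytime* algorithm does not know the length, and names a tentative answer after every arrival.

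**Lemma 1** *Some anytime $m$-cell algorithm succeeds with probability at least $\gamma$ on every input of length at least $b$.*

**Proof:** A deterministic anytime algorithm assigns one of finitely many actions to each finite sequence of comparison outcomes. These algorithms form a countable product of finite sets, which is a compact metrizable space. A randomized algorithm is a probability measure on this space.

By the simulation above, for every $N$ some measure succeeds with probability at least $\gamma$ on all inputs of length in $[b,N]$. Take a weakly convergent subsequence of these measures. Success on a fixed input depends on finitely many coordinates, so its probability passes to the limit. □

### 3.2 A Probing Game

A player scans a hidden bit string $\beta_1\beta_2\cdots\beta_T$ from left to right without knowing $T$. At each position it may *probe*, and it learns only the bits that it probes. A probed 1 is a *hit*. When told that the string has ended, the player may name one of its first $m$ hits. It wins if the named position $t$ satisfies $a\le\beta_1+\dots+\beta_t\le b$.

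To turn an algorithm into a player, we follow each relevant element with so much distraction that the algorithm either drops it right then or keeps it for good.

**Lemma 2** *For every $\zeta>0$, some randomized player wins with probability at least $\gamma-\zeta$ on every string with at least $b$ ones.*

**Proof:** Take the algorithm of Lemma 1. We encode $\beta$ as an input in rounds. Round $t$ inserts, in the gap at the cursor, a *pivot* $x_t$ followed by a finite *filler* sequence $Y_t$ of elements larger than $x_t$. The cursor is then placed immediately above $x_t$ if $\beta_t=1$, and immediately below $x_t$ if $\beta_t=0$.

We choose the internal order of $Y_t$ by induction, independently of $\beta$. For $v\in\{0,1\}^{t-1}$ and a candidate filler $Y$, let $d_v(Y)$ be the probability that $x_t$ is not held after $Y$, when the earlier rounds encode $v$. Choose $Y_t$ so that $\sum_v d_v(Y_t)$ is within $\zeta2^{-t}$ of its supremum over all finite fillers. Extending a filler cannot decrease any $d_v$. Therefore

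$$d_v(Y')-d_v(Y_t)\le\zeta2^{-t}\quad\text{for every } v \text{ and every extension } Y' \text{ of } Y_t. \tag{1}$$

The player simulates the algorithm, and probes $t$ exactly when $x_t$ is held at the end of round $t$. It can supply every comparison involving an element of round $t$:

- Comparisons within the round are fixed by $Y_t$.
- The element is smaller than all filler elements of earlier rounds.
- It is larger than an earlier pivot $x_s$ exactly when $\beta_s=1$. If $x_s$ is still held, this bit was probed.

Now fix $\beta$. If $\beta_t=1$, everything after $x_t$ lies above $x_t$ and inside the gap in which round $t$ began. So the whole rest of the input is an extension of $Y_t$. By (1), the probability that $t$ is a hit and $x_t$ is later dropped is at most $\zeta2^{-t}$. With probability at least $1-\zeta$, the pivots of all hits are held at the end, and so there are at most $m$ hits.

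The pivots with $\beta_t=1$ are the smallest elements of the input, in increasing order, and there are at least $b$ of them. A correct output is therefore such a pivot, of rank $\beta_1+\dots+\beta_t$. It is held at the end, so $t$ is a hit, and the player names it. □

### 3.3 Analysis of the Game

For $F:\mathbb Z_{\ge0}^j\to\mathbb R$, let $\Delta_iF(g)=F(g)-F(g+\mathbf e_i)$, where $\mathbf e_i$ is the $i$th unit vector. Call $F$ *completely monotone* if $\Delta_1^{c_1}\cdots\Delta_j^{c_j}F\ge0$ for all $c\in\mathbb Z_{\ge0}^j$. We use the multivariate Hausdorff moment theorem [HS33]: every such $F$ has the form

$$F(g)=\int\prod_i q_i^{g_i}\,d\nu(q)$$

for a finite positive measure $\nu$ on $[0,1]^j$.

For $q\in[0,1)^j$, let $G_q$ be a sum of $j$ independent geometric variables, the $i$th of which equals $g\ge0$ with probability $(1-q_i)q_i^g$.

**Lemma 3** *If a player wins with probability at least $\gamma'$ on every string with at least $b$ ones, then*

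$$\gamma'\le\sup_{j\le m,\ q\in[0,1)^j}\Pr[a\le j+G_q\le b].$$

**Proof:** Identify a finite set $S$ of positions with the string of length $\max S$ whose ones are at $S$. Let $1\le j\le m$ and $g\in\mathbb Z_{\ge0}^j$, and write $|g|=\sum g_i$. Suppose $|S|=j+|g|+e$ with $e\ge0$. Read $S$ in increasing order as $g_1$ *skipped* elements, one *marked* element, $g_2$ skipped elements, one marked element, and so on, with $e$ elements after the last marked one.

Let $E(j,g,S)$ be the event that the first $j$ hits on $S$ are the marked elements, and that the player names the $j$th. Let $S^\circ$ be $S$ without the skipped elements. Let $I_t$ indicate that position $t$ is not probed in the run on $S^\circ$ with the same coins. The two strings have equal length, and the two runs agree until a skipped element is probed. Such a probe rules out $E(j,g,S)$. Hence

$$\mathbf 1[E(j,g,S)]=\mathbf 1[E(j,0,S^\circ)]\prod_{t\in S\setminus S^\circ}I_t. \tag{2}$$

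By the infinite Ramsey theorem, a bounded function on the $n$-subsets of an infinite set is constant to within any given tolerance on the $n$-subsets of some infinite subset. Diagonalize over all $(j,g,e)$ and over tolerances tending to zero. This gives an infinite set $Z$ for which every limit

$$f_j(g,e)=\lim\Pr[E(j,g,S)]$$

exists, where $S\subset Z$, $|S|=j+|g|+e$ and $\min S\to\infty$.

Each $f_j(\cdot,e)$ is completely monotone. To see this, take $S\subset Z$ with skip vector $g+c$. On the right side of (2), replace $I_t$ by $1-I_t$ for $c_i$ of the skipped elements in the $i$th group, for each $i$. The result is nonnegative. Expand the product and apply (2) to the sets between $S^\circ$ and $S$. This shows that its expectation tends to $\Delta_1^{c_1}\cdots\Delta_j^{c_j}f_j(g,e)$.

For a fixed $S$ the events $E(j,g,S)$ are disjoint, and the player wins exactly when one with $a\le j+|g|\le b$ occurs. So for every $n\ge b$,

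$$\sum_{j+|g|\le n}f_j(g,n-j-|g|)\le1,\qquad \sum_{a\le j+|g|\le b}f_j(g,n-j-|g|)\ge\gamma'.$$

Define $F_j(g)=\lim M^{-1}\sum_{e<M}f_j(g,e)$ along a sequence $M\to\infty$ for which all these limits exist. Each $F_j$ is completely monotone. Shifting $e$ by a constant does not change the limits. Averaging the two inequalities over $n$, with finitely many terms at a time in the first, gives

$$\sum_{j,g}F_j(g)\le1,\qquad\sum_{a\le j+|g|\le b}F_j(g)\ge\gamma'.$$

Let $\nu_j$ represent $F_j$. The first inequality says that $\sum_j\int\prod_i(1-q_i)^{-1}d\nu_j\le1$. So $\nu_j$ is carried by $[0,1)^j$, and the measures $d\pi_j=\prod_i(1-q_i)^{-1}d\nu_j$ have combined mass at most 1. The second inequality becomes

$$\sum_j\int\Pr[a\le j+G_q\le b]\,d\pi_j(q)\ge\gamma'.\qquad\square$$

### 3.4 One Sampling Rate Is Best

Lemma 3 still lets the player change its sampling rate after every hit. This freedom does not help.

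**Lemma 4** *For all $q\in[0,1)^j$, $\Pr[a\le j+G_q\le b]\le V(j,a,b)$.*

**Proof:** If $j\ge a$, then $V(j,a,b)=1$, using SAMPLE$(a,1)$. Otherwise put $a'=a-1-j\ge0$ and $b'=b-j$, and let $\Phi(q)=\Pr[a'<G_q\le b']$. This polynomial vanishes at $q=0$ and whenever some $q_i=1$, and it is positive on $(0,1)^j$. Take a maximizer $q$ in $[0,1]^j$. Its largest coordinate, say $q_1$, lies in $(0,1)$.

Let $f$ be the mass function of $G_q$. It is positive on $\mathbb Z_{\ge0}$, and it is log-concave because it is a convolution of log-concave sequences. The generating function of $\Pr[G_q\le x]$ is $(1-z)^{-1}\prod_i\frac{1-q_i}{1-q_iz}$. Differentiating it in $q_i$ gives

$$\frac{\partial\Phi}{\partial q_i}=\frac{P(q_i)}{1-q_i},\qquad P(z)=\sum_{t=0}^{b'}\big(f(a'-t)-f(b'-t)\big)z^t.$$

By log-concavity, $f(b'-t)/f(a'-t)$ is nondecreasing for $0\le t\le a'$. For $a'<t\le b'$ the coefficient of $z^t$ is negative. So the coefficients of $P$ are first positive, then zero, then negative, where the first two stretches may be empty.

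Since $q_1$ is interior, $P(q_1)=0$. The positive stretch is therefore nonempty, and $P(0)>0$. By Descartes' rule of signs, $q_1$ is the only positive root, so $P>0$ on $[0,q_1)$. Any coordinate below $q_1$ could thus be raised to increase $\Phi$. Hence all coordinates are equal, and $j+G_q$ has the law of $T_{j,1-q_1}$. □

### 3.5 Putting It All Together

Lemmas 2–4 give $\gamma-\zeta\le V(m,a,b)$ for every $\zeta>0$. Sampling gives $V_N\ge V$ for every $N\ge b$. We have proved the following.

**Theorem 1** *For all $m\ge1$ and $1\le a\le b$,*

$$\boxed{\lim_{N\to\infty}V_N(m,a,b)=V(m,a,b).}$$

*Consequently, for fixed $a$, $b$ and $\delta\in[0,1)$, and all sufficiently large $N$, the least number of cells that achieves failure probability at most $\delta$ is exactly the least number with which SAMPLE does so. For $\delta=0$ this number is $a$.* □

The last sentence holds because, when $j<a$, the variable $T_{j,p}$ is either equal to $j$ or unbounded.

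The theorem also has a version in which $\phi$ is fixed before $N$ grows. Let $\Gamma_j$ be a sum of $j$ independent unit exponentials, and put

$$\gamma_m(\eta)=\max_{j\le m}\ \max_{\lambda>0}\ \Pr[(1-\eta)\lambda\le\Gamma_j\le(1+\eta)\lambda].$$

**Corollary 1** *Fix $\eta\in(0,1)$, $\delta$ and $m$. If $\gamma_m(\eta)>1-\delta$, then $m$ cells suffice for every $\phi\le1/2$ and all large $N$. If $\gamma_m(\eta)<1-\delta$, there is $\phi_0>0$ such that $m$ cells do not suffice for any $\phi\le\phi_0$ once $N$ is large.*

**Proof:** Let $k\to\infty$. If $pk\to\lambda\in(0,\infty)$, then $T_{j,p}/k$ converges in law to $\Gamma_j/\lambda$. If $pk$ tends to $0$ or $\infty$, then $T_{j,p}/k$ tends in probability to $\infty$ or $0$. So $V(m,a,b)\to\gamma_m(\eta)$ whenever $a/k\to1-\eta$ and $b/k\to1+\eta$. This proves the first claim.

For the second, choose $k_0$ so large that $V(m,a_0,b_0)<1-\delta$, where $a_0=\lfloor(1-\eta)k_0\rfloor\ge1$ and $b_0=\lceil(1+\eta)k_0\rceil+1$. By Theorem 1, $V_{N_0}(m,a_0,b_0)<1-\delta$ for some $N_0$. Let $\phi_0=k_0/N_0$ and $\phi\le\phi_0$.

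Given an input of length $N_0$, replace each element by $\lfloor\phi N/k_0\rfloor$ copies that are adjacent in sorted order, and pad to length $N$ with large elements. For large $N$, every $\eta\phi$-approximate $\phi$-quantile is a copy of an element of rank in $[a_0,b_0]$. So no $m$-cell algorithm finds one with probability $1-\delta$ on all inputs. □

For illustration, take $\eta=0.1$, as in the example of [MRL99], and $\delta=10^{-4}$. The normal approximation to $\Gamma_m$ puts the threshold near 1500 cells. The formula $(1+D)/\eta$ gives 143.

## 4 A Hard Input for a Given $\phi$

Section 3 gives no bound on $\phi_0$. We now build a much shorter input, at the price of constant factors.

Fix an $m$-cell algorithm for length $N$. The construction has three positive integer parameters $u$, $r$ and $s$, with $2^{u+r-1}s<N$. It maintains a stack of *blocks*, each labeled *open* or *cut*, by means of two operations.

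### 4.1 PUSH Operation

PUSH generates a block of $s$ increasing elements at the cursor and leaves the cursor immediately above them. The block goes on top of the stack and is labeled open.

### 4.2 CUT Operation

CUT takes an open block $B$ on the stack. It removes all blocks above $B$ from the stack and labels $B$ cut. It draws a fresh $J_B$ uniformly from $\{1,\dots,s\}$, and moves the cursor to the gap immediately above the $J_B$th element of $B$. No element is generated.

At all times, the elements below the cursor are those of the open blocks on the stack, together with the first $J_B$ elements of each cut block $B$ on the stack.

### 4.3 CUT Policy

Repeat the following step until the stack contains $r$ cut blocks.

> If there is an open block on the stack of which the algorithm holds at most $m/u$ elements *in expectation*, CUT the lowest such block. Otherwise PUSH.

Then complete the input to length $N$ with an increasing sequence at the cursor, called the *tail*.

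The expectation is over the coins and all earlier values $J_B$. Hence the sequence of operations is deterministic. Only the values $J_B$ are random, and they are independent of the coins. An algorithm that fails with probability at most $\delta$ on every input does so on this random input too.

**Lemma 5** *The stack never has more than $u$ open blocks or more than $u+r-1$ blocks in all. The policy stops after fewer than $2^{u+r-1}$ PUSH operations.*

**Proof:** Among $u$ open blocks, one has at most $m/u$ held elements in expectation. So PUSH is invoked only when there are at most $u-1$ open and $r-1$ cut blocks. This proves the first claim.

Read the stack from the bottom as a word, with 0 for open and 1 for cut. PUSH turns $w$ into $w0$, and CUT turns $w0w'$ into $w1$. Both increase the word in lexicographic order, so no word repeats. There are finitely many words of length at most $u+r-1$, and fewer than $2^{u+r-1}$ of them end in 0. □

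### 4.4 What the Algorithm Knows

Let $X_B$ be the number of elements of $B$ held when $B$ is cut. Then $\mathbf EX_B\le m/u$. Call $j,j'\in\{1,\dots,s\}$ equivalent if $i\le j\Leftrightarrow i\le j'$ for the index $i$ of each of these held elements. This divides $\{1,\dots,s\}$ into at most $X_B+1$ intervals, independently of $J_B$. Let $Q_B$ be the interval that contains $J_B$.

The *view* consists of the coins, all comparison outcomes and all the intervals $Q_B$. It determines which arrival is output.

**Lemma 6** *Given the view, the $J_B$ are independent and $J_B$ is uniform on $Q_B$.*

**Proof:** The $i$th element of $B$ is smaller than a later element $y\notin B$ exactly when, at the arrival of $y$, the block $B$ is on the stack and is either open or has $i\le J_B$. Only the last condition depends on the random values. An element held after the cut was also held at the cut, so for such an element the condition is constant on $Q_B$.

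Fix the coins. By induction on time, changing each $J_B$ within $Q_B$ changes no comparison, no held set and no interval. Conversely, any values that produce the same view lie in these intervals. So the values consistent with the view form exactly the product $\prod_BQ_B$, and their prior distribution is uniform. □

## 5 Analysis of the Hard Input

In this section and the next, $k\ge1$, $\eta\le1/2$, $\phi\le1/4$ and $\delta\le1/16$. Then $a\ge k/2$ and $b-a\le2\eta k+1$. If $k\ge2$, also $b\le2k$.

Suppose that an $m$-cell algorithm fails with probability at most $\delta$. Let $W$ be the number of elements below the tail. It equals $s$ times the number of open blocks on the final stack, plus the sum of $J_B$ over the $r$ cut blocks there.

### 5.1 The Accuracy Constraint

**Lemma 7** *Let $U$ be a sum of $n$ independent variables, each uniform on an interval of at least $w\ge2$ integers. For every integer $1\le d\le n$ and every real $x$,*

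$$\Pr\left[|U-x|\ge w\sqrt{nd}/16\right]>8^{-d}.$$

**Proof:** Center the variables, shifting $x$ accordingly. One that takes $w'$ values is symmetric and has variance $v=(w'^2-1)/12\ge w^2/16$. Its square is at most $3v$, so its fourth moment is at most $3v^2$.

Split the variables into $d$ groups, each of size at least $n/(2d)$. A group sum $Y$ has $\mathbf EY^2\ge nw^2/(32d)$ and $\mathbf EY^4\le3(\mathbf EY^2)^2$. The Paley–Zygmund inequality gives

$$\Pr[Y^2\ge\mathbf EY^2/8]\ge(7/8)^2/3>1/4.$$

By symmetry, $Y\ge w\sqrt{n/d}/16$ with probability more than $1/8$. So the centered total is at least $w\sqrt{nd}/16$ with probability more than $8^{-d}$, and the same holds for its negative. One of these two events puts the total at the required distance from $x$. □

**Lemma 8** *If $m\le k/1024$ and $r=\min\{m,\lceil\ell/2\rceil\}$, then*

$$\boxed{m\ge2^{-13}\,\eta^{-1}\sqrt{r\min\{r,D\}}} \tag{3}$$

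**Proof:** Use the construction with $u=r$ and $s=\lfloor k/(4r)\rfloor\ge k/(8r)$. Since $2r\le\ell+2$, we have $2^{2r-1}s\le N/2$. The tail therefore has at least $N/2\ge b$ elements. Also $W\le(2r-1)s<k/2\le a$. So a correct output must be a tail element. Its rank is $W+i$, where its index $i$ in the tail is determined by the view.

Put $w=k/(64m)\ge16$, and call a cut block *wide* if $|Q_B|\ge w$. A block fails to be wide with probability at most

$$\frac{w\,\mathbf E(X_B+1)}{s}\le w\cdot\frac{2m}{r}\cdot\frac{8r}{k}=\frac14.$$

By Markov's inequality, with probability at least $1/2$ the final stack has at least $n=\lceil r/2\rceil$ wide blocks. Condition on such a view, and on all the $J_B$ except those of $n$ wide blocks. Apply Lemmas 6 and 7 with $d=\min\{n,\lfloor D/4\rfloor\}\ge1$.

If $w\sqrt{nd}/16$ exceeded $(b-a)/2$, the algorithm would fail with probability more than $8^{-d}/2\ge16^{-d}\ge\delta$. Therefore

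$$w\sqrt{nd}/16\le\eta k+1/2.$$

The left side is at least 1, so $\eta k\ge w\sqrt{nd}/32$. Thus $m\ge\sqrt{nd}/(2048\eta)$. Finally, $nd\ge r\min\{r,D\}/16$. □

### 5.2 The Confidence Constraint

To use (3), we need $r$ to be at least of order $D$. A second choice of parameters provides this.

**Lemma 9** *The algorithm satisfies*

$$\boxed{m>2^{-15}\min\{k,\ell,D\}} \tag{4}$$

**Proof:** Suppose not. Take $u=80m$, $r=40u$ and $s=\lfloor k/(8u)\rfloor$. Then $s\ge40$ and $s\ge k/(9u)$. Moreover $2^{u+r-1}s<2^{3280m}k\le N$, so the construction applies.

Call a cut block *forgotten* if $X_B=0$. Then $Q_B=\{1,\dots,s\}$. Among the final $r$ cut blocks, the expected number not forgotten is at most $rm/u=u/2$. With probability at least $1/2$, this number is below $u$. Condition on such a view, and consider two events for the forgotten blocks of the final stack.

- Every $J_B$ is at most $\lceil s/40\rceil\le s/20$. Then $W<2us+rs/20=4us\le k/2\le a$.
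- Every $J_B$ exceeds $s/2$. Then $W\ge39us/2>2k\ge b$.

By Lemma 6, each event has conditional probability at least $40^{-r}$.

The view determines whether the output lies below the tail, because an output that arrived before the tail was compared with its first element. If the output lies below the tail, it is wrong in the first event. Otherwise it is wrong in the second. The failure probability is at least $40^{-3200m}/2>2^{-2^{15}m}\ge\delta$, a contradiction. □

## 6 A Matching Algorithm

Keeping the $a$ smallest elements takes at most $\lceil k\rceil$ cells, so assume $k\ge2$. Let $\kappa=CD/\eta^2$ for a large absolute constant $C$, and put

$$p=\kappa/k,\qquad H=\max\{0,\lfloor\tfrac12\log(\kappa/\ell)\rfloor\}.$$

Each arriving element is replaced by an independent Poisson$(p)$ number of copies. Ties between copies are broken by arrival order. We give up if the total exceeds $2pN=2\kappa/\phi$, which has probability at most $e^{-\kappa}$.

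The copies enter level 0 of a chain of buffers numbered $0,\dots,H$. A copy at level $h$ has weight $2^h$. Level $H$ keeps the $\lceil\kappa/2^H\rceil$ smallest copies that reach it. A level $h<H$ has capacity $2\sigma_hL_h$, where

$$\sigma_h=\lceil2^{(H+h)/2}\rceil,\qquad L_h=\lceil2\ell\rceil+2(H-h)+4.$$

At the end, we scan the held copies in increasing order and output the one at which their total weight first reaches $\kappa$.

### 6.1 COMPACT Operation

When level $h<H$ becomes full for the $c$th time, let $z$ be one more than the exponent of 2 in $c$. COMPACT removes the largest $2\sigma_hz$ copies. By a fair coin, it sends either those in odd positions or those in even positions of their sorted order to level $h+1$.

We check that $z<L_h$. Level $h$ receives at most $2\kappa/(\phi2^h)$ copies, and $\kappa<4\ell\cdot4^H$. So

$$c\le\frac{\kappa}{\phi\,2^h\sigma_h}<4\ell\cdot2^\ell\cdot2^{3(H-h)/2},$$

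and $z\le1+\log c<L_h$.

Fix an input element $y$, and call a copy *low* if its original is at most $y$. Let $R_h$ be the number of low copies that enter level $h$. The next lemma is, in substance, the charging lemma of [CKL+23].

**Lemma 10** *At most $R_h/\sigma_h$ operations at level $h$ remove a low copy.*

**Proof:** After such an operation the buffer has exactly $2\sigma_h(L_h-z)\ge2\sigma_h$ copies, all low. Two successive operations of this kind have different values of $z$. Indeed, between two operations with equal $z$ there is one with larger $z$, and by then another low copy has been removed.

So the number of low copies in the buffer changes by at least $2\sigma_h$ from the start to the first such operation, and from each to the next. The total variation of this number is at most $2R_h$. □

### 6.2 Space and Error

**Lemma 11** *The algorithm uses $O(\min\{\kappa,\sqrt{\kappa\ell}\})$ cells and fails with probability at most $\delta$.*

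**Proof:** If $\kappa<4\ell$, then $H=0$ and the space is $\lceil\kappa\rceil$. Otherwise $2^H=\Theta(\sqrt{\kappa/\ell})$, and the space is

$$O\Big(\kappa2^{-H}+2^H\sum_{i\ge1}2^{-i/2}(\ell+i)\Big)=O(\sqrt{\kappa\ell}).$$

For the error, let $y$ have rank $\rho\le2k$. An operation that removes $e$ low copies sends up $e/2$ of them if $e$ is even, and $(e\pm1)/2$ with a fair sign if $e$ is odd. Let $E_h$ be the sum of these signs at level $h$. The final weight of the low copies, counting all that reached level $H$, is

$$\hat R(y)=R_0+\sum_{h<H}2^hE_h.$$

Similarly, $2^hR_h\le R_0+\sum_{g<h}2^gE_g$.

The variable $R_0$ is Poisson with mean $p\rho\le2\kappa$. Hence $|R_0-p\rho|<\eta\kappa/2$, except with probability at most $2e^{-\eta^2\kappa/18}$. Fix a sample for which this holds and on which we do not give up.

Allow level $h$ the error $t_h=\eta\kappa\,2^{-(H-h)/8}/24$. These allowances sum to less than $\eta\kappa/2$. If all lower levels meet theirs, then $2^hR_h\le3\kappa$. The sequence entering level $h$ determines which copies each of its operations removes. Given that sequence, $E_h$ is therefore a sum of independent signs, at most $R_h/\sigma_h$ in number by Lemma 10. Hoeffding's inequality bounds the conditional probability that $2^h|E_h|>t_h$ by

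$$2\exp\left(-\frac{t_h^2\sigma_h}{6\kappa\,2^h}\right)\le2\exp\left(-\frac{CD\,2^{(H-h)/4}}{3456}\right).$$

Summing over the levels, for $C$ large enough the algorithm runs to completion with $|\hat R(y)-p\rho|<\eta\kappa$, except with probability at most $\delta/2$.

Apply this to the elements of ranks $a-1$ (if $a>1$) and $b$. Since $p(a-1)<(1-\eta)\kappa$ and $pb\ge(1+\eta)\kappa$, the first has $\hat R<\kappa$ and the second has $\hat R\ge\kappa$. Truncation at level $H$ preserves both inequalities, because a low copy is lost there only when that level already holds low copies of weight at least $\kappa$. So the output has rank in $[a,b]$. □

### 6.3 Putting It All Together

**Theorem 2** *Let $0<\epsilon\le\phi/2$, $\phi\le1/4$, $0<\delta\le1/16$ and $\phi N\ge1$. Put*

$$M=\min\left\{\phi N,\ \ \frac{\phi^2}{\epsilon^2}\log\frac1\delta,\ \ \frac\phi\epsilon\sqrt{\log\frac1\phi\,\log\frac1\delta}\right\}.$$

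*When $N$ is known, $O(M)$ cells suffice to compute an $\epsilon$-approximate $\phi$-quantile in one pass with probability at least $1-\delta$. If $\delta\ge\phi^4$, every comparison-based algorithm for this task needs $\Omega(M)$ cells.*

**Proof:** For the upper bound, use the better of Lemma 11 and the algorithm that keeps the $a$ smallest elements.

For the lower bound, we have $D\le4\ell$, and we may assume $m\le2^{-15}k$. By (4), $m=\Omega(D)$, so $r=\min\{m,\lceil\ell/2\rceil\}=\Omega(D)$. Then (3) gives $m=\Omega(\sqrt{rD}/\eta)$. If $r=m$, this says $m=\Omega(D/\eta^2)$. Otherwise it says $m=\Omega(\sqrt{\ell D}/\eta)$. □

The exponent 4 can be replaced by any constant, since the lower bound for $\delta=\phi^4$ also applies to smaller $\delta$.

## 7 Conclusions

The sampling estimator of [MRL99] needs more memory than was stated there. It is nevertheless exactly optimal among comparison-based algorithms in the limit of very extreme quantiles. Before that limit, and in the range of Theorem 2, the best possible cost grows as $\sqrt{\log\phi^{-1}}$. For large $N$, the stated bound $O(D/\eta)$ is attainable precisely when $\min\{1/\eta,\ \ell/D\}$ stays bounded.

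Theorem 2 also bears on sketches for all ranks. Suppose $\log N\le\eta^{-2}\le\sqrt N$. A design that gives each power-of-two rank its own comparison-based summary of fixed size needs $\Omega(\eta^{-1}\log^{1.5}N)$ cells, from the ranks between $N^{1/2}$ and $N^{3/4}$ alone. Beating the ReqSketch bound therefore requires some sharing between scales, as in [GSWY25, DV26].

Two questions remain. Theorem 1 comes with no rate of convergence. When $\delta$ is smaller than every fixed power of $\phi$, our quantitative bounds differ by a factor of up to $O(\sqrt{D/\ell})$.

## References

[AS87] D. Aldous and L. Shepp. The Least Variable Phase Type Distribution Is Erlang. *Stochastic Models*, 3, 1987.

[BDHP87] M. E. Bock, P. Diaconis, F. W. Huffer, and M. D. Perlman. Inequalities for Linear Combinations of Gamma Random Variables. *Canadian J. Statistics*, 15, 1987.

[BY20] O. Ben-Eliezer and E. Yogev. The Adversarial Robustness of Sampling. In *PODS*, 2020.

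[CKL+23] G. Cormode, Z. Karnin, E. Liberty, J. Thaler, and P. Veselý. Relative Error Streaming Quantiles. *J. ACM*, 70, 2023. arXiv:2004.01668.

[CKMS05] G. Cormode, F. Korn, S. Muthukrishnan, and D. Srivastava. Effective Computation of Biased Quantiles over Data Streams. In *ICDE*, 2005.

[CV20] G. Cormode and P. Veselý. A Tight Lower Bound for Comparison-Based Quantile Summaries. In *PODS*, 2020.

[DV26] T. Domes and P. Veselý. Almost Optimal Relative Error Streaming Quantiles with Full Mergeability. arXiv:2610.18347, 2026.

[Fel71] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, Chapter VII. Wiley, 1971.

[GK01] M. Greenwald and S. Khanna. Space-Efficient Online Computation of Quantile Summaries. In *SIGMOD*, 2001.

[GSWY25] E. Gribelyuk, P. Sawettamalya, H. Wu, and H. Yu. Near-Optimal Relative Error Streaming Quantile Estimation via Elastic Compactors. In *SODA*, 2025.

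[HS33] T. H. Hildebrandt and I. J. Schoenberg. On Linear Functional Operations and the Moment Problem for a Finite Interval in One or Several Dimensions. *Annals of Mathematics*, 34, 1933.

[HT10] R. Y. S. Hung and H. F. Ting. An $\Omega(\frac1\epsilon\log\frac1\epsilon)$ Space Lower Bound for Finding $\epsilon$-Approximate Quantiles in a Data Stream. In *Frontiers in Algorithmics*, 2010.

[KLL16] Z. Karnin, K. Lang, and E. Liberty. Optimal Quantile Approximation in Streams. In *FOCS*, 2016.

[MRL99] G. S. Manku, S. Rajagopalan, and B. G. Lindsay. Random Sampling Techniques for Space Efficient Online Computation of Order Statistics of Large Datasets. In *SIGMOD*, 1999.

[QZ25] M. Qiao and W. Zhang. Optimal $k$-Secretary with Logarithmic Memory. arXiv:2502.09834, 2025.

[Yao81] A. C. Yao. Should Tables Be Sorted? *J. ACM*, 28, 1981.
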